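# Two Players Are Enough: Lossless Multi-Target Robustness via Bilateral Bargaining

Claude

*Autonomous unpublished manuscript*

## Abstract

A model hardened against one kind of attack usually remains vulnerable to others, and the standard remedy is to train against all $K$ attacks jointly. In this paper, we show that for binary classification this problem reduces, without loss, to *duels*: adversarial training problems in which each class faces just one adversary. We combine $O(K^2\log K/\alpha^2)$ reweighted duels into a deterministic classifier whose risk against the union of all attacks exceeds that of the best model in the class by at most $\alpha$. This holds for every distribution, model class and family of attacks. In contrast, learnability against each single adversary, even at every budget, does not imply learnability against their union. For any number of classes and any family of subproblems, we determine the exact approximation ratio that such reductions can achieve. On Gaussian data under $\ell_1$, $\ell_2$ and $\ell_\infty$ attacks, duels between linear models can withstand budgets $\Omega(d^{1/8})$ times larger than any single linear model, and this exponent is sharp.

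## 1. Introduction

Adversarial training [2] is the standard defense against adversarial examples, but it protects mainly against the attack used in training. Multi-target methods such as MAX, AVG [3] and MSD [4] therefore expose one model to several attacks at once. Wang et al. [1] describe this process as a bargaining game whose players are the adversaries. They attribute failures of training to *player domination*, in which one adversary controls all updates, and propose AdaptiveBudget to prevent it. The benefit of that method for multi-target accuracy is supported experimentally.

Their viewpoint raises a basic question: **how many adversaries must take part in one training run for optimal multi-target robustness to be attainable?** One might expect to need all $K$. Models trained against small groups of adversaries can fail on different examples, so their errors add up when they are combined. At the robust error rates seen in practice, a bound of that kind is vacuous.

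For binary classification, the answer is two. Our algorithm, **BilateralBargain**, only ever trains a model whose positive examples face one adversary $i$ and whose negative examples face one adversary $j$. The pairs $(i,j)$ bargain over the weight of each example, and a max–min vote combines the resulting models. The output $\hat h$ satisfies
$$\text{risk of }\hat h\text{ against all attacks}\ \le\ \inf_{h\in\mathcal H}\ \text{risk of }h\text{ against all attacks}\ +\ \alpha$$
(Theorem 3). There is no multiplicative loss, and no convexity, capacity or realizability assumption on the model class $\mathcal H$.

We also show that one player is not enough (Theorem 1), that duels can far outperform every single model in the class (Theorem 2), and that they attain every trade-off among the adversaries that the class offers (Theorem 5). With more classes a loss can be unavoidable, and we determine it exactly (Theorems 6 and 7).

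## 2. Related work

**Adversarial training.** VC classes are robustly learnable against any perturbation set [7], and the optimal sample complexity is now known [8, 9]. Applied to a union, these learners call a robust empirical risk minimizer for the whole union, which is the problem that we decompose. For finite perturbation sets, Feige et al. [10] run multiplicative weights separately on each example, and Ahmadi et al. [11] use this to obtain risk $2\,\mathrm{OPT}+\alpha$ from ordinary risk minimization. Our weight update comes from [10], and the second layer of weights in Theorem 5 follows [11]. In those reductions every call mixes all the perturbations. Here each model faces at most two adversaries and may be useless against the rest.

**Multi-target adversarial training.** Tramèr and Boneh [3] show that two kinds of robustness can be mutually exclusive. For linear models, defending a union of balls is equivalent to defending its convex hull [3, 5]. Maini et al. [6] route inputs to single-target models by predicting the attack type. To our knowledge, no previous reduction to a bounded number of adversaries preserves the optimal risk.

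**Combining and rounding predictors.** Pairwise combination rules appear in secure computation [12], in tests between unions of convex hypotheses [13], and in the double masking of PatchCleanser [14]. Our max–min vote is a fractional rule of this type. Fractional packings describe optimal multiclass robust loss [15, 16]. Choosing a threshold to avoid the factor 2 of a majority vote appears in [8], and the multiclass rounding that we use appears in [17, Corollary 4.3]. Our contributions are the lossless reduction, the exact ratio with its matching lower bound, and the separations of Section 4.

## 3. Preliminaries

### 3.1 Problem formulation

Let $\mathcal Z$ be an input space, $\mathcal X\subseteq\mathcal Z$ the set of clean inputs, and $\mathcal Y$ a set of $c\ge2$ labels. Examples $(x,y)$ follow a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. Adversary $k\in[K]$ may replace $x$ by any point of a nonempty set $U_k(x)\subseteq\mathcal Z$. For $h:\mathcal Z\to\mathcal Y$ and nonempty $S\subseteq[K]$, define
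$$\mathrm{err}_k(h;x,y)=\mathbf 1\{\exists z\in U_k(x):h(z)\ne y\},\qquad R_S(h)=\mathbb E\max_{k\in S}\mathrm{err}_k(h;x,y).$$
The multi-target risk is $R=R_{[K]}$, and $\mathrm{OPT}=\inf_{h\in\mathcal H}R(h)$.

A *randomized* classifier draws its label from a distribution $q(z)$ after the attack. Its risk is $R(q)=\mathbb E\sup_{k,\,z\in U_k(x)}(1-q_y(z))$. All losses are assumed measurable. We write $\Phi$ for the standard normal distribution function and set $\operatorname{sign}(0)=+1$.

### 3.2 Cooperative bargaining game

A *task* is a set $A\subseteq\mathcal Y\times[K]$ that specifies which adversaries attack which classes. Its loss is
$$\mathrm{err}_A(h;x,y)=\max\{\mathrm{err}_k(h;x,y):(y,k)\in A\},\qquad\max\emptyset=0.$$
The task $\mathcal Y\times\{k\}$ is *dominated* by player $k$. For $\mathcal Y=\{\pm1\}$, the *duels* are the $K^2$ tasks $\{(+1,i),(-1,j)\}$. Like single-target training, a duel runs one attack per example.

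Fix a family $\mathcal F$ of $N$ tasks whose union is $\mathcal Y\times[K]$. A *$\zeta$-trainer* receives $A\in\mathcal F$ and weights $w:\mathcal X\times\mathcal Y\to[0,1]$. It returns a classifier $h$, not necessarily in $\mathcal H$, with
$$\mathbb E[w\,\mathrm{err}_A(h)]\le\inf_{g\in\mathcal H}\mathbb E[w\,\mathrm{err}_A(g)]+\zeta.$$

An *agreement* divides each example among the tasks. That is, it assigns a probability vector $(\gamma_A(x,y))_{A\in\mathcal F}$ to each $(x,y)$. The value of the game is
$$V=\sup_\gamma\sum_{A\in\mathcal F}\inf_{g\in\mathcal H}\mathbb E[\gamma_A\,\mathrm{err}_A(g)].$$
Since an average is at most a maximum,
$$V\le\mathbb E\max_A\mathrm{err}_A(g_A)\quad\text{for all choices of }g_A\in\mathcal H.\tag{1}$$
Taking all $g_A$ equal gives $V\le\mathrm{OPT}$.

## 4. Limits of one player and of one model

We start with two negative results, both for $\mathcal Y=\{\pm1\}$. All proofs are in the appendices.

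### 4.1 Budgets cannot repair player domination

**Theorem 1.** *Let $U\subset\mathbb R^d$ be any non-convex finite union of closed $\ell_p$ balls centered at the origin. There are $\mathcal X\subset\mathbb R^d$ and a class $\mathcal H$ with the following properties.*

*(a) For every $p\in[1,\infty]$, one fixed classifier has $\ell_p$-robust loss at most that of every $h\in\mathcal H$, on every labeled example and at every budget.*

*(b) For every learner and sample size, there is a distribution with $\mathrm{OPT}=0$ against $U$ on which the learner has expected risk at least $0.49$.*

**Remark 1.** By (a), every single-norm problem is solved with no data, however the examples are reweighted and the budgets adapted. By (b), this does not help against the union.

### 4.2 Analysis on the linear model

Let $y$ be uniform and $x=y\mu+\xi$, where $\xi\sim\mathcal N(0,I_d)$. Each adversary is a norm ball. Let $R^*$ be the smallest multi-target risk among all classifiers. Against one norm, a linear classifier attains $R^*$ [18]. Against the three standard norms, linear classifiers can be far from optimal.

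**Theorem 2.** *In (a) and (b), the adversaries are $\ell_1$, $\ell_2$ and $\ell_\infty$ balls with positive budgets.*

*(a) For $d=1+n^4+n^8$, there are $\mu$ and budgets for which a majority of three linear classifiers has risk at most $3\Phi(-n^3/2)$. Every affine classifier has risk at least $1/2$, even after all budgets are multiplied by $6/n$.*

*(b) For all $d$, $\mu$ and budgets, some affine classifier has risk at most the original $R^*$ after all budgets are divided by $2d^{1/8}$.*

*(c) For any $K$ norm balls, if $\mathcal H$ is the affine class and $\mathcal F$ consists of the duels, then $V\le\binom{K+1}2R^*$.*

**Remark 2.** Part (a) applies to any linear model produced by MAX, AVG, MSD or AdaptiveBudget, whether or not training converges. Part (c) shows that the value $V$ escapes this obstruction. We next construct a classifier that attains it.

## 5. Avoiding player domination via BilateralBargain

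In each round, an example gives more of its weight to the tasks whose models have failed on it most often. At test time, a label receives a high score if, for *some* adversary, *all* tasks that defend this label against that adversary vote for it.

> **Algorithm 1 (BilateralBargain).** Input: tasks $\mathcal F$, a trainer, a number of rounds $T$ and a step size $\eta$.
>
> 1. Set $C_A^0\equiv0$ for all $A\in\mathcal F$.
> 2. For $t=1,\dots,T$ and every $A\in\mathcal F$, set
> $$\gamma_A^t=\frac{\exp(\eta C_A^{t-1})}{\sum_{A'}\exp(\eta C_{A'}^{t-1})},\qquad h_A^t=\mathrm{Train}(A,\gamma_A^t),\qquad C_A^t=C_A^{t-1}+\mathrm{err}_A(h_A^t).$$
> Here $\gamma_A^t$ and $C_A^t$ are functions of $(x,y)$.
> 3. Define votes and scores by
> $$f_A(y\mid z)=\tfrac1T\,\#\{t:h_A^t(z)=y\},\qquad p_y(z)=\max_{k\in[K]}\ \min_{A\ni(y,k)}f_A(y\mid z).$$
> 4. For $y_0\in\mathcal Y$ and $\theta\in[\frac12,1)$, let $h_{y_0,\theta}(z)$ be the label with $p_y(z)>\theta$, or $y_0$ if there is none.

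Lemma 9 shows that Step 4 is well defined in all the cases we use. Given $\alpha\in(0,1)$, we take
$$\eta=\alpha/3,\qquad T=\lceil9\ln(2N)/\alpha^2\rceil,\qquad\zeta\le\alpha/(3N).\tag{2}$$

**Theorem 3 (main result).** *Let $c=2$ and let $\mathcal F$ consist of the duels. For every $\mathcal D$, $\mathcal H$ and $U_1,\dots,U_K$, Algorithm 1 with parameters (2) satisfies*
$$\mathbb E_{y_0,\theta}\,R(h_{y_0,\theta})\le V+\alpha\le\mathrm{OPT}+\alpha,$$
*where $(y_0,\theta)$ is uniform. In particular, one of the at most $2T$ deterministic classifiers in Step 4 satisfies this bound.*

**Remark 3.** The attacker knows the entire ensemble, including $y_0$ and $\theta$. In the three-norm Gaussian model, Theorem 2(c) shows that linear duels give risk at most $6R^*+\alpha$.

**Corollary 4.** *Let $c=2$.*

*(a) If $\mathcal H$ is the class of all measurable classifiers, then $\mathrm{OPT}=V$ for the duels. Thus the Bayes multi-target risk is the supremum, over divisions of the data among duels, of the sum of their Bayes risks.*

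*(b) Suppose that $\mathcal H$ is agnostically PAC learnable for every duel, or against every set of at most two adversaries. Then it is agnostically PAC learnable against all $K$ adversaries. The reduction has polynomial overhead in samples, and also in time if each $\mathrm{err}_k$ can be evaluated efficiently on the learners' outputs.*

Bargaining also concerns how robustness is shared among the adversaries. Duels attain every sharing that the model class allows.

**Theorem 5.** *Let $c=2$. Let $\mathcal S$ be a family of nonempty subsets of $[K]$, with targets $r_S\in[0,1]$. Suppose that some finitely supported distribution $\pi$ on $\mathcal H$ has $\mathbb E_{g\sim\pi}R_S(g)\le r_S$ for all $S\in\mathcal S$. Then a variant of Algorithm 1, using $O(K^2\log(2K|\mathcal S|)/\alpha^2)$ duels, satisfies*
$$\mathbb E_{y_0,\theta}\,R_S(h_{y_0,\theta})\le r_S+\alpha\qquad\text{for all }S\in\mathcal S.$$

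**Remark 4.** The targets may be those of the Nash bargaining solution or of any other Pareto-optimal point. Clean accuracy is included by adding the adversary $U(x)=\{x\}$.

## 6. The optimal ratio for many classes

A *transversal* is a set $I\subseteq\mathcal Y\times[K]$ of at least two pairs with distinct labels. Define
$$\kappa(I)=\max\Big\{\sum_{v\in I}p_v:\ p\ge0,\ \sum_{v\in I\cap A}p_v\le1\ \ \forall A\in\mathcal F\Big\},\qquad\rho(\mathcal F)=\max_I\frac{|I|-1}{|I|-\kappa(I)}.$$
Since $1\le\kappa(I)\le|I|$, we have $\rho(\mathcal F)\in[1,\infty]$.

**Theorem 6.** *Suppose that $\rho(\mathcal F)<\infty$, and run Algorithm 1 with parameters (2). Its scores define a randomized classifier $q$ with*
$$R(q)\le\rho(\mathcal F)\,(V+\alpha).$$
*Its deterministic classifiers satisfy $\mathbb E_{y_0,\theta}R(h_{y_0,\theta})\le(2-2/c)(V+\alpha)$.*

| Family $\mathcal F$ | $\rho(\mathcal F)$ |
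|---|---|
| Dominated tasks only, $K\ge2$ | $\infty$ |
| All duels, $c=2$ | $1$ |
| All duels but one, $c=2$, $K\ge2$ | $\infty$ |
| All $\mathcal Y\times S$ with $S$ of size $s$, where $2\le s\le m=\min(c,K)$ | $\dfrac{1-1/m}{1-1/s}$ |
| All $K^c$ assignments of one adversary to each class | $1$ |
| $\lceil sK^s\ln(cK)\rceil$ suitably chosen assignments, $2\le s\le c$ | at most $\dfrac s{s-1}$ |

*Table 1. Values of the ratio. With three norms and ten classes, training against two norms at a time gives $4/3$.*

Both factors in Theorem 6 are optimal, in the following sense. An *ensemble reduction* knows $\mathcal D$ and the sets $U_k$, but not $\mathcal H$. It makes at most $Q$ adaptive calls to a trainer. It then outputs any predictor that depends on $z$ only through the returned models' labels at $z$. Its computation is unrestricted, and it may use internal randomness. Algorithm 1 is such a reduction, with $Q=NT$.

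**Theorem 7.** *(a) For every $\mathcal F$ and $0\le\rho'<\rho(\mathcal F)$, there is $\alpha_0>0$ with the following property. For every $Q$ and every ensemble reduction with $Q$ calls, there are a finite instance and an exact trainer ($\zeta=0$) on which the expected risk is at least $\rho'\,\mathrm{OPT}+\alpha_0$.*

*(b) For all $c$, $s$ and $0\le\rho'<2-2/c$, there is $K$ such that the same conclusion holds for reductions that output deterministic classifiers, whenever each task involves at most $s$ adversaries.*

**Remark 5.** Thus $\rho(\mathcal F)$ is the exact price of using only the tasks in $\mathcal F$. For $c\ge3$, a lossless ensemble reduction to a bounded number of adversaries exists for all $K$, but it must use randomized predictions.

## 7. Conclusion

We showed that binary multi-target robustness reduces without loss to training with one adversary per class, while single-target learnability does not suffice. For more classes, we determined the optimal ratio for every family of training tasks. The results are reductions: they assume a trainer for the small tasks and access to the robust losses of its outputs. They do not show that gradient descent provides such a trainer for deep networks, and we have not evaluated the algorithm experimentally.

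## A. Additional lemmas

The first lemma is the standard multiplicative-weights bound [19].

**Lemma 8.** *Let $\eta\in(0,1]$ and $g^1,\dots,g^T\in[-1,1]^N$. Let $\gamma^t$ be the probability vector with $\gamma_a^t\propto\exp(\eta\sum_{s<t}g_a^s)$. Then*
$$\max_a\frac1T\sum_tg_a^t\le\frac1T\sum_t\langle\gamma^t,g^t\rangle+\eta+\frac{\ln N}{\eta T}.$$

*Proof.* Put $\Psi_t=\sum_a\exp(\eta\sum_{s\le t}g_a^s)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\Psi_t/\Psi_{t-1}\le\exp(\eta\langle\gamma^t,g^t\rangle+\eta^2)$. Multiply over $t$, and use $\Psi_0=N$ and $\Psi_T\ge\exp(\eta\max_a\sum_tg_a^t)$. ∎

The next lemma charges each example for its *worst* task, and not for the sum over tasks. For nonempty $S\subseteq[K]$, let $\mathcal F_{y,S}$ be the set of tasks containing $(y,k)$ for some $k\in S$, and put
$$\lambda_S(x,y)=\max_{A\in\mathcal F_{y,S}}\frac1T\sum_t\mathrm{err}_A(h_A^t;x,y).$$

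**Lemma 9.** *Let $\rho=\rho(\mathcal F)<\infty$, and form the scores of Step 3 from arbitrary classifiers $h_A^t$.*

*(a) Step 4 is well defined, and $\mathbb E_{y_0,\theta}R_S(h_{y_0,\theta})\le(2-2/c)\,\mathbb E\lambda_S$ for every $S$.*

*(b) The scores define a randomized classifier $q$ with $R(q)\le\rho\,\mathbb E\lambda_{[K]}$.*

*Proof.* Let $k\in S$, $z\in U_k(x)$ and $A\ni(y,k)$. Then $h_A^t(z)\ne y$ implies $\mathrm{err}_A(h_A^t;x,y)=1$. Hence
$$p_y(z)\ge\min_{A\ni(y,k)}f_A(y\mid z)\ge1-\lambda_S(x,y).\tag{3}$$

Now fix any $z$, and let $k_y$ attain the maximum that defines $p_y(z)$. For $Y\subseteq\mathcal Y$ with $|Y|\ge2$, consider the transversal $I=\{(y,k_y):y\in Y\}$. Every task $A$ satisfies
$$\sum_{y\in Y:\,(y,k_y)\in A}p_y(z)\le\sum_yf_A(y\mid z)=1.$$
Thus $\sum_{y\in Y}p_y(z)\le\kappa(I)$, and the definition of $\rho$ gives
$$\rho\sum_{y\in Y}(1-p_y(z))\ge|Y|-1.\tag{4}$$
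A two-element transversal that lies in no task has $\kappa=2$, which would force $\rho=\infty$. So each one lies in a task and has $\kappa=1$. Therefore
$$p_y(z)+p_{y'}(z)\le1\qquad(y\ne y').\tag{5}$$

(a) By (5), at most one score exceeds $\theta$. Fix $(x,y)$, write $\lambda=\lambda_S(x,y)$, and consider any attack on $x$ by a member of $S$. If $\lambda<1-\theta$, then (3) shows that the output is $y$. If $y=y_0$ and $\lambda\le\theta$, then (3) and (5) show that no other score exceeds $\theta$, so the output is again $y$. A robust error therefore requires the event
$$\{y\ne y_0,\ \lambda\ge1-\theta\}\cup\{y=y_0,\ \lambda>\theta\}.\tag{6}$$
Its probability over $(y_0,\theta)$ is
$$\Big(1-\frac1c\Big)\min(1,2\lambda)+\frac1c(2\lambda-1)_+\le\Big(1-\frac1c\Big)2\lambda.$$

(b) Put $a_y=(1-\rho(1-p_y(z)))_+$. These numbers sum to at most 1. This is clear if at most one is positive, and otherwise it is (4) for $Y=\{y:a_y>0\}$. Define $q(z)$ by spreading the remaining mass equally among the labels. For every attack $z$ on $(x,y)$, inequality (3) gives $1-q_y(z)\le\rho(1-p_y(z))\le\rho\lambda_{[K]}(x,y)$. ∎

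The last lemma hides a good classifier from the reduction. Let $W\subseteq\mathcal Y\times[K]$, and write $y(v)$ for the label of $v\in W$. Let $\Omega$ be a finite set with nonempty subsets $(\Omega_v)_{v\in W}$. A map $f:\Omega\to\mathcal Y$ *serves* $v$ if $f\equiv y(v)$ on $\Omega_v$. Put
$$\beta=\min_q\frac1{|W|}\sum_{v\in W}\max_{\omega\in\Omega_v}\big(1-q_{y(v)}(\omega)\big).$$
Here $q$ ranges over randomized or deterministic classifiers on $\Omega$, according to the type of output allowed.

**Lemma 10.** *Let $p\in[0,1]^W$ have average $\bar p$. Suppose that for every $A\in\mathcal F$, some random map serves each $v\in A\cap W$ with probability at least $p_v$. If $\rho'\ge0$ and $\beta>\rho'(1-\bar p)$, then the conclusion of Theorem 7 holds for $\rho'$.*

*Proof.* Choose $\nu\in(0,1)$ so small that
$$\alpha_0:=\beta-\rho'(1-\bar p)-(2+\rho')\nu>0.$$
Given $Q\ge1$, let $L=\lceil2\nu^{-2}\ln(Q/\nu)\rceil$ and $n=\lceil QL/\nu\rceil$.

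*The instance.* Let $\mathcal X=W\times[n]$ and $\mathcal Z=\mathcal X\cup(\mathcal X\times\Omega)$. The input is uniform on $\mathcal X$. An input $x=(v,a)$ with $v=(y,k)$ has label $y$, and we write $p_x=p_v$. Its attack sets are $U_k(x)=\{x\}\cup(\{x\}\times\Omega_v)$ and $U_{k'}(x)=\{x\}$ for $k'\ne k$.

All models in the class will be correct on $\mathcal X$. For $f:\Omega\to\mathcal Y$ and $J\subseteq\mathcal X$ with $|J|\le L$, let $h_{f,J}(x,\omega)$ be the label of $x$ if $x\in J$, and $f(\omega)$ otherwise. These models form $\mathcal H_0$. Draw independent bits $\xi_x$ with means $(1-\nu)p_x$, and let $h^*$ be correct at $(x,\omega)$ exactly when $\xi_x=1$. Set $\mathcal H=\mathcal H_0\cup\{h^*\}$. Then
$$\mathbb E_\xi\,\mathrm{OPT}\le1-\bar p+\nu.$$
The trainer returns the first minimizer in a fixed ordering in which $h^*$ comes last.

*A fixed call rarely returns $h^*$.* Fix a call $(A,w)$. Inputs with $v\notin A$ incur no loss, so set their weights to zero. If at most $L$ weights are positive, some member of $\mathcal H_0$ has zero loss. Otherwise, let $J$ consist of the $L$ heaviest inputs, and rescale $w$ so that its smallest value on $J$ is 1.

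Averaging over the random map for $A$ shows that some $h_{f,J}$ has total weighted loss at most $\sum_{x\notin J}w_x(1-p_x)$. The total weighted loss of $h^*$ is at least $\sum_{x\in J}(1-\xi_x)+\sum_{x\notin J}w_x(1-\xi_x)$. So $h^*$ can be strictly better only if
$$Z:=\sum_{x\notin J}w_x(\xi_x-p_x)-\sum_{x\in J}(1-\xi_x)>0.$$
For $x\notin J$ we have $w_x\le1$. Convexity and the inequality $(1-\nu)(e^\nu-1)\le\nu$ give
$$\mathbb Ee^{\nu w_x\xi_x}\le1+(1-\nu)p_xw_x(e^\nu-1)\le e^{\nu w_xp_x}.$$
For $x\in J$, we have $\mathbb Ee^{-\nu(1-\xi_x)}\le1-\nu(1-e^{-\nu})\le e^{-\nu^2/2}$. Hence
$$\Pr[Z>0]\le\mathbb Ee^{\nu Z}\le e^{-\nu^2L/2}\le\nu/Q.$$

*The output has high risk.* Run the reduction with the class $\mathcal H_0$ alone, using the same internal randomness as in the real run. Its calls are then independent of $\xi$. By a union bound, the two runs coincide with probability at least $1-\nu$.

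In the run with $\mathcal H_0$, the sets $J$ of the returned models contain at most $QL$ inputs, which have total mass at most $\nu$. For every other $x$, all returned labels at $(x,\omega)$ depend only on $\omega$, and so does the output. Its risk is therefore at least $\beta-\nu$.

The real run thus has expected risk at least $\beta-2\nu$, which gives $\mathbb E[\text{risk}-\rho'\,\mathrm{OPT}]\ge\alpha_0$. Some fixed value of $\xi$ attains this bound. ∎

## B. Proofs

### B.1 Proof of Theorem 1

The construction uses robust shattering, as in [7]. Since $U$ is closed and not convex, there are $b,b'\in U$ with $u=(b+b')/2\notin U$. Since $U$ is symmetric and star-shaped, $tu\notin U$ whenever $|t|\ge1$.

Fix $M>4(\|u\|_1+\sup_{z\in U}\|z\|_\infty)$. For $a\in\mathbb N$, let $o_a=aMe_1$ and $Z_a=\{z:|z_1-aM|<M/2\}$. Let $\mathcal X=\{o_a\pm u:a\in\mathbb N\}$. For $s\in\{\pm1\}^{\mathbb N}$, let $h_s$ equal $s_a$ on
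$$(o_a+s_au+U)\cup\{o_a-s_au/2\}\subset Z_a,$$
equal $-s_a$ on the rest of $Z_a$, and equal $+1$ outside these slabs. Let $\mathcal H$ consist of all $h_s$.

(a) Every $h_s$ labels $o_a+yu$ by $y$, so it has loss 1 on $(o_a+yu,-y)$. Consider the remaining examples $(o_a+yu,y)$ under an $\ell_p$ attack of budget $\epsilon$.

If $\epsilon\ge\|u\|_p$, every $h_s$ has loss 1. The attacker moves to $o_a$ when $y=s_a$, and to $o_a-s_au/2$ when $y=-s_a$.

If $\epsilon<\|u\|_p$, the attack stays in $Z_a$. Choose $w$ of dual norm 1 with $\langle w,u\rangle=\|u\|_p$. The classifier that equals $\operatorname{sign}\langle w,z-o_a\rangle$ on each $Z_a$ has loss 0, and it depends only on $p$.

(b) Given a sample size $m\ge1$, draw $s$ uniformly. Let $\mathcal D$ be uniform on $\{(o_a+s_au,s_a):1\le a\le50m\}$, so that $R(h_s)=0$. The point $o_a+u-b=o_a-u+b'$ is reachable from both $o_a+u$ and $o_a-u$. With probability at least $0.98$, the test index $a$ is absent from the sample. In that case $s_a$ is independent of the learner's prediction at this point, which is therefore wrong with probability $1/2$. Some fixed $s$ gives expected risk at least $0.49$. ∎

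### B.2 Proof of Theorem 2

Let $B_k$ be the ball of adversary $k$, and let $\sigma_k(w)=\max_{b\in B_k}\langle w,b\rangle$.

(a) Write $\mu=\mu^1+\mu^2+\mu^\infty$ with disjoint supports. The vector $\mu^1$ has one entry equal to $n^4$, the vector $\mu^2$ has $n^4$ entries equal to $n$, and $\mu^\infty$ has $n^8$ entries equal to 1. Take
$$\epsilon_1=n^5/2,\qquad\epsilon_2=n^4/2,\qquad\epsilon_\infty=n/2.$$
Let $s_k(z)=\langle\mu^k,z\rangle/\|\mu^k\|_2^2$. The largest change that each attack can cause in the other two statistics is as follows.

| Attack | $s_1$ | $s_2$ | $s_\infty$ |
|---|---|---|---|
| $\ell_1$ | | $1/2$ | $1/(2n^3)$ |
| $\ell_2$ | $1/2$ | | $1/2$ |
| $\ell_\infty$ | $1/(2n^3)$ | $1/2$ | |

Each $y\,s_k(x)$ is Gaussian with mean 1 and standard deviation at most $n^{-3}$. If all three exceed $1/2$, every attack leaves two of the three signs correct. The majority of the signs therefore has risk at most $3\Phi(-n^3/2)$.

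On the other hand, $\|\mu^k\|_k=(2/n)\epsilon_k$ for each $k$. Hence $\langle w,\mu\rangle\le(6/n)\max_k\sigma_k(w)$ for every $w$. At the scaled budgets, $\operatorname{sign}(\langle w,z\rangle+b)$ is robustly correct on a positive example only if $\langle w,\xi\rangle+b\ge0$. It is robustly correct on a negative example only if $\langle w,\xi\rangle+b<0$. Its robust accuracy is thus at most $1/2$.

(c) Let $m_{ij}$ be the Euclidean distance from $\mu$ to $(B_i+B_j)/2$, attained at $(b_i+b_j)/2$. The attacker can shift positive examples by $-b_i$ and negative examples by $b_j$. This leaves two Gaussians whose means are $2m_{ij}$ apart, so
$$R^*\ge\Phi(-m_{ij})\qquad\text{for all }i,j.\tag{7}$$
If some $m_{ij}=0$, a constant classifier proves both (b) and (c).

Otherwise, let $w_{ij}=w_{ji}$ be the unit vector pointing from the nearest point to $\mu$. The projection property gives
$$\langle w_{ij},\mu\rangle-\tfrac12\big(\sigma_i(w_{ij})+\sigma_j(w_{ij})\big)=m_{ij}.\tag{8}$$
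For the duel $(i,j)$, use
$$g_{ij}(z)=\operatorname{sign}\Big(\langle w_{ij},z\rangle+\tfrac12\big(\sigma_i(w_{ij})-\sigma_j(w_{ij})\big)\Big).$$
By (8), it incurs loss in this duel only if $y\langle w_{ij},\xi\rangle\le-m_{ij}$. There are at most $\binom{K+1}2$ distinct events of this form, and each has probability at most $R^*$ by (7). Now apply (1).

(b) We use $\|w\|_\infty\le\|w\|_2$, $\|w\|_1\le\sqrt d\|w\|_2$ and $\|w\|_2^2\le\|w\|_1\|w\|_\infty$. They give
$$\sigma_1\le t_1\sigma_2,\qquad\sigma_\infty\le t_\infty\sigma_2,\qquad\sigma_2\le t_2\max(\sigma_1,\sigma_\infty),$$
where $t_1=\epsilon_1/\epsilon_2$, $t_\infty=\sqrt d\,\epsilon_\infty/\epsilon_2$ and $t_2=\epsilon_2/\sqrt{\epsilon_1\epsilon_\infty}$.

Since $t_1t_\infty t_2^2=\sqrt d$, one of these three numbers is at most $d^{1/8}$. If $i,j$ are the other two indices, then $\max_k\sigma_k\le d^{1/8}(\sigma_i+\sigma_j)$. After the budgets are divided by $2d^{1/8}$, (7) and (8) show that $\operatorname{sign}\langle w_{ij},z\rangle$ has risk at most $\Phi(-m_{ij})\le R^*$. ∎

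### B.3 Proof of Theorems 3 and 6

Each $\gamma^t$ is an agreement, so the trainer guarantees
$$\mathbb E\sum_A\gamma_A^t\,\mathrm{err}_A(h_A^t)\le V+N\zeta.$$
Apply Lemma 8 separately at each $(x,y)$, with $g_A^t=\mathrm{err}_A(h_A^t;x,y)$, and take expectations. By (2),
$$\mathbb E\lambda_{[K]}\le V+N\zeta+\eta+\frac{\ln N}{\eta T}\le V+\alpha.\tag{9}$$
Lemma 9 now proves Theorem 6.

For $c=2$, every transversal is itself a duel. Thus $\rho=1=2-2/c$, which gives the bound in Theorem 3. The scores are multiples of $1/T$, so $h_{y_0,\theta}$ depends only on $y_0$ and $\lfloor\theta T\rfloor$. This leaves at most $2T$ classifiers. ∎

### B.4 Proof of Corollary 4

(a) Trainers exist for every $\zeta>0$, and the outputs of Algorithm 1 belong to $\mathcal H$. Hence $V\le\mathrm{OPT}\le V+\alpha$ for every $\alpha\in(0,1)$.

(b) Both families of tasks have $N\le K^2$ and $\rho=1$. Let $\delta$ be the allowed failure probability, and take $\zeta=\alpha/(3N)$ and $\delta'=\delta/(4NT)$. Let $m$ be a sample size at which all the given learners achieve excess risk $\zeta$ with probability $1-\delta'$.

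To answer a call $(A,w)$, draw $\lceil(2m+8\ln(1/\delta'))/\zeta\rceil$ fresh examples and keep each with probability $w(x,y)$. Run the learner on the first $m$ kept examples, or return a constant classifier if there are too few. If $\mathbb Ew\le\zeta$, every answer is valid. Otherwise, Chernoff's bound shows that at least $m$ examples are kept with probability at least $1-\delta'$. They are independent draws from the reweighted distribution, so the learner's answer is valid with probability at least $1-\delta'$. All $NT$ answers are therefore valid with probability at least $1-\delta/2$.

In that case, (9) and the proof of Lemma 9(a) show that some $(y_0,\theta)$ gives the event (6), for $S=[K]$, probability at most $\mathrm{OPT}+\alpha$ under $\mathcal D$. Like the classifier, this event depends only on $y_0$ and $\lfloor\theta T\rfloor$. Select the least frequent of these events on $O(\log(T/\delta)/\alpha^2)$ fresh examples. By Hoeffding's inequality, the corresponding classifier has risk at most $\mathrm{OPT}+2\alpha$, with overall probability at least $1-\delta$. The weights and the events (6) require only single-adversary losses of the returned models. ∎

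### B.5 Proof of Theorem 5

Take $\eta=\alpha/4$, $\zeta=\alpha/(4N)$ and $T=\lceil16\ln(2N|\mathcal S|)/\alpha^2\rceil$, where $N=K^2$. For each $S\in\mathcal S$, let $\gamma^{S,t}(x,y)$ be the probability vector that is proportional to $\exp(\eta C_A^{t-1}(x,y))$ on $\mathcal F_{y,S}$ and zero elsewhere. Define
$$G_S^t=\mathbb E\sum_A\gamma_A^{S,t}\,\mathrm{err}_A(h_A^t)-r_S\in[-1,1].$$
Let $b^t$ be the probability vector on $\mathcal S$ with $b_S^t\propto\exp(\eta\sum_{s<t}G_S^s)$. In round $t$, train duel $A$ with the weights $\sum_Sb_S^t\gamma_A^{S,t}\in[0,1]$.

A duel $A\in\mathcal F_{y,S}$ attacks class $y$ with a single adversary, which belongs to $S$. So every $g\in\mathcal H$ satisfies $\mathbb E\sum_A\gamma_A^{S,t}\mathrm{err}_A(g)\le R_S(g)$. Compare each trained model with $g$, sum over $A$, and average over $g\sim\pi$. This gives $\sum_Sb_S^tG_S^t\le N\zeta$.

Lemma 8, applied to $G^t$, now yields
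$$\frac1T\sum_tG_S^t\le N\zeta+\eta+\frac{\ln|\mathcal S|}{\eta T}\qquad\text{for every }S\in\mathcal S.$$
Applying Lemma 8 again at each $(x,y)$, over the tasks in $\mathcal F_{y,S}$, gives
$$\mathbb E\lambda_S\le r_S+N\zeta+2\eta+\frac{\ln(N|\mathcal S|)}{\eta T}\le r_S+\alpha.$$
Lemma 9(a) completes the proof. ∎

### B.6 Proof of Theorem 7

(a) Let $W=I$ be a transversal attaining $\rho(\mathcal F)$, and let $p$ attain $\kappa(I)$. Let $\Omega$ be a single point. For a task $A$, give this point the label $y(v)$ with probability $p_v$ for each $v\in A\cap I$, and an arbitrary label with the remaining probability. The constraints defining $\kappa(I)$ make this possible. The labels in $I$ are distinct, so $\beta=1-1/|I|$. Also $1-\bar p=1-\kappa(I)/|I|$. Hence $\rho'<\rho(\mathcal F)$ implies $\beta>\rho'(1-\bar p)$, and Lemma 10 applies.

(b) Choose $\delta\in(0,1)$ with $\rho'<2(1-1/c-\delta)$. Following Erdős [20], take $c$ parts of $M$ vertices each, and join vertices in different parts independently with probability $2/(\delta^2M)$.

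The probability that some two sets of size at least $\delta M$, in different parts, have no edge between them is at most $c^24^Me^{-2M}$, which tends to zero. The expected number of cycles of length at most $s$ is bounded independently of $M$. By Markov's inequality, for large $M$ there is a graph with no such pair of sets and $O(1)$ short cycles. Delete one vertex from each short cycle. Every independent set in the remaining graph has at most $M+(c-1)\delta M$ vertices. For large $M$, this is at most a fraction $1/c+\delta$ of the vertices.

Give each vertex the label of its part and its own adversary. This defines $K$ and $W$. Let $\Omega$ consist of the vertices and edges, and let $\Omega_v$ consist of $v$ and its incident edges. The vertices served by any map form an independent set, so $\beta\ge1-1/c-\delta$ for deterministic outputs. Conversely, every independent set is served by some map.

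A task contains at most $s$ vertices, and these induce a forest. Serving a uniformly random side of a bipartition of this forest serves each of them with probability at least $1/2$. Lemma 10 applies with $p\equiv1/2$. ∎

### B.7 Verification of Table 1

In rows 1 and 3, some two-element transversal lies in no task. In rows 2 and 5, every transversal lies in a task.

In row 4, a transversal involving $j\le m$ distinct adversaries has $\kappa=\max(1,j/s)$. The upper bound follows by averaging the constraints, and it is attained by giving each adversary equal total weight. The ratio is largest when $|I|=j=m$.

In row 6, choose the assignments independently and uniformly. There are fewer than $(cK)^s$ transversals of size $s$, and each is missed with probability at most $(cK)^{-s}$. So some choice covers them all. Averaging the constraints then gives $\kappa(I)\le\max(1,|I|/s)$, and hence $\rho\le s/(s-1)$. ∎
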